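# Reduction of Linear Programming with Arbitrary Real Data to One Linear Approximation Problem or One Matrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known reductions of a linear program to a single matrix game or linear approximation problem need an a priori bound on a solution. For arbitrary real data, with $m$ constraints and $n$ variables, the best substitute has been up to $m+n$ games solved in succession. We show that over any ordered field one $l^\infty$ problem, one $l^1$ problem, or one game of size $O(mn(m+n)\log(m+n))$ suffices. The data are simply entered into a fixed table of constants. For $m=n$ the size of the game is optimal up to the logarithm: the smallest game that depends continuously on the data and yields a solution, up to scale, by one of finitely many linear maps has size of order $n^3$.

**Key words** Linear programming, Chebyshev approximation, least absolute deviations, matrix games, ordered fields.

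Matrix games and best $l^\infty$ or $l^1$ linear approximation are classical special cases of linear programming. For the opposite direction, Vaserstein (2006a) turned a symmetric game into an $l^\infty$ problem and relied on the customary passage from a linear program to a symmetric game, due to Dantzig (1951). That passage has a gap, noticed by Dantzig himself: an optimal strategy of his game may say nothing about the program.

Vaserstein (2006b), Adler (2013), Brooks and Reny (2023), von Stengel (2024), and Adler and von Stengel (2026) close the gap by putting into the game a bound on the size of a solution. For rational or algebraic data the encoding supplies such a bound. For real data, Adler and von Stengel (2026, Section 7) know of no strongly polynomial way to obtain it short of solving the program. They use instead up to $m+n$ games, each built from a solution of the previous one.

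We show that one game or one approximation problem is enough, and that no bound is needed (Theorem 1). We then show that the price of a continuous reduction to a game is cubic size, where Dantzig's game has linear size (Theorem 2). Finally, the reduction extends to any algorithm that tests polynomially many signs of determinants (Theorem 3). We do not use the recently announced strongly polynomial algorithm for linear programming (OpenAI, 2026). Such an algorithm would make a mere polynomial-time reduction vacuous, but our construction never inspects the data.

We first fix the terminology. All numbers lie in an ordered field $F$, and logarithms are to base 2. We use the Farkas lemma, the duality theorem and the existence of optimal basic solutions, all of which hold over $F$ (Gale, 1960).

For affine functions $f_i$, the $l^\infty$ or *Chebyshev approximation problem* is $\max|f_i|\to\min$, and the $l^1$ *approximation problem* is $\sum|f_i|\to\min$. The *size* is the number of functions plus the number of variables.

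In the *matrix game* with payoff matrix $P$, the column player chooses a probability vector $x$ minimizing the largest entry of $Px$. This minimum is the *value*. The *size* is the number of rows plus the number of columns. The game is *symmetric* if $P=-P^T$, and then $x$ is optimal exactly when $Px\le0$.

To *solve* the linear program
$$c^Tx\to\max,\quad Ax\le b,\quad x\ge0, \tag{1}$$
where $A$ is $m\times n$, is to produce optimal primal and dual solutions, or a certificate of infeasibility or of unboundedness.

Our first step replaces (1) by a system that is known to be consistent. Dantzig's matrix, of order $N=m+n+1$, is
$$M=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}. \tag{2}$$
For $z=(y,x,t)\ge0$, the condition $Mz\le0$ says that $Ax\le bt$, $A^Ty\ge ct$ and $b^Ty\le c^Tx$. The gap is the case $t=0$, $b^Ty=c^Tx$. This case is excluded in the system
$$Mz+v=0,\quad z_N+v_N=1,\quad z\ge0,\quad v\ge0. \tag{3}$$
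The system is consistent. Indeed, take $z=(y,x,1)$ if there is an optimal pair, and otherwise take a suitably scaled Farkas vector $(y,0,0)$ or $(0,x,0)$.

Take two independent copies of (3), the second with $c$ replaced by 0. Any solution of both solves (1):

- If $t>0$ in the first copy, then $x/t$ and $y/t$ are optimal.
- If $t=0$ in the second copy, its $y$ certifies that (1) is infeasible.
- Otherwise the second copy gives a feasible point $\bar x$. In the first copy $t=0$ and $b^Ty\ge y^TA\bar x\ge0$. Hence $c^Tx\ge1$ and $Ax\le0$, which certifies unboundedness.

So it remains to find a solution of a *consistent* system
$$Cx=h,\quad x\ge0, \tag{4}$$
where $C$ is $\mu\times\nu$. Fix $d\ge\nu+1\ge2$ such that at most $d$ entries of $(C,h)$ differ from $0,\pm1$. List these entries in a vector $a\in F^d$, padded with zeros. For the system just obtained, $\mu,\nu=O(m+n)$ and $d=O(mn)$.

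For $z=(x_0,x)$ and parameters $s,t\in F$, let $\ell(z;s,t)$ range over the $2(\mu+\nu+1)$ functions
$$\pm(Cx-hx_0)_i,\qquad \pm(x_0-t),\qquad -x_j,\qquad x_j-s \qquad (1\le i\le\mu,\ 1\le j\le\nu), \tag{5}$$
and put
$$G(s,t)=\min_z\max_\ell\ \ell(z;s,t).$$
The minimum exists and is nonnegative. If $t>0$ and $G(s,t)=0$, then $x/x_0$ solves (4) for every minimizer $z$.

The function $G$ is convex and is nonincreasing in $s$. From the form of (5),
$$|G(s,t)-G(s',t')|\le\max(|s-s'|,|t-t'|). \tag{6}$$
For $s,t\ge0$, taking $z=0$ gives $G(s,t)\le t$. Since (4) is consistent, for each $t\ge0$ we have $G(s,t)=0$ for all large $s$.

Write $\ell=\ell^0(z)+\beta_\ell t-\alpha_\ell s$ with $\ell^0$ linear, $\alpha_\ell\in\{0,1\}$ and $\beta_\ell\in\{0,\pm1\}$. By duality,
$$G(s,t)=\max(\beta t-\alpha s),\qquad \alpha=\sum y_\ell\alpha_\ell,\quad \beta=\sum y_\ell\beta_\ell, \tag{7}$$
where $y\ge0$ ranges over the basic solutions of $\sum y_\ell\ell^0=0$, $\sum y_\ell=1$. These are $\nu+2$ independent equations, and each entry of $(C,h)$ occurs in only one of them.

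By Cramer's rule, $\alpha$ is a ratio of two determinants of order $\nu+2\le d+1$. The denominator is that of the basis matrix. The numerator is obtained by replacing its row of ones by the numbers $\alpha_\ell$. Therefore $\alpha=p(a)/q(a)$, where $p,q$ are integer polynomials of degree at most 1 in each of the $d$ variables, and the absolute values of the coefficients of each sum to at most $H=(d+1)!$. Call any number of this form a *short ratio*.

Short ratios can be arbitrarily small, but they cannot decrease very fast for long. Let $(E,K)$ be either of the pairs
$$\big(1,\ \lceil3(d+2)\log(d+2)\rceil\big),\qquad (d,\ 10d). \tag{8}$$
The second pair is needed only for Theorem 2.

**Lemma 1.** *There are no short ratios $\alpha_1,\dots,\alpha_K$ with $0<\alpha_k\le\frac12(\alpha_1\cdots\alpha_{k-1})^E$ for all $k$.*

*Proof.* Suppose that $\alpha_k=p_k(a)/q_k(a)$ are such numbers. They are all less than 1. Consider the $(E+1)^K$ products $\prod\alpha_k^{e_k}$ with integers $0\le e_k\le E$. If the last index at which two exponent vectors differ is $k$, then one product divided by the other is at most $\alpha_k/(\alpha_1\cdots\alpha_{k-1})^E\le1/2$. So, in decreasing order, each product is at most half of the preceding one. Hence all $2^{(E+1)^K}$ subset sums of the products are distinct.

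Multiplied by $\prod q_k(a)^E$, each subset sum is the value at $a$ of an integer polynomial. This polynomial has degree at most $KE$ in each variable, and its coefficients have absolute value at most $(E+1)^KH^{KE}\le(2H)^{KE}$. There are $(KE+1)^d$ monomials, with at most $(2H)^{KE+1}$ choices for each coefficient. Since $\log(2H)\le1+d\log(d+1)\le KE+1$, we obtain
$$(E+1)^K\le(KE+1)^{d+2}.$$
For the first pair in (8) this is false, because $K+1<(d+2)^3$. For the second it is false because $KE+1\le(d+1)^4$ and $4(d+2)<10d$. ∎

The lemma is a multiplicative relative of Goemans's lemma in the analysis of Newton's method by Radzik (1992), and the counting is that of Siegel's lemma. The idea that rapidly growing sequences behave like algebraically independent numbers also underlies the Witness Theorem in Blum, Cucker, Shub and Smale (1998).

Now define trial values of $t$ by
$$t_1=\tfrac12,\quad u_k=G(1,t_k),\quad u_k'=G(1+t_k,t_k),\quad t_{k+1}=(u_k-u_k')^E. \tag{9}$$
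By induction, $0\le u_k'\le u_k\le t_k\le1/2$.

**Lemma 2.** *Some $k\le K$ has $u_k=0$, and the first such $k$ has $t_k>0$.*

*Proof.* Suppose that $u_k>0$, so that $t_k>0$. If $u_k'=u_k$, convexity gives $G(s,t_k)\ge u_k$ for all $s\ge1+t_k$. This is impossible, since $G(s,t_k)$ vanishes for large $s$. So $t_{k+1}>0$, which proves the second assertion.

Still assuming $u_k>0$, let $(\alpha_k,\beta_k)$ attain the maximum in (7) at $(1,t_k)$. From $\beta_kt_k-\alpha_k=u_k>0$ and $\beta_k\le1$ we get $\alpha_k<t_k$. From $u_k'\ge\beta_kt_k-\alpha_k(1+t_k)$ we get $u_k-u_k'\le\alpha_kt_k$. Hence $\alpha_k>0$ and $t_{k+1}\le\alpha_k^Et_k$.

If $u_1,\dots,u_K$ were all positive, we would have $0<\alpha_k<t_k\le\frac12(\alpha_1\cdots\alpha_{k-1})^E$ for all $k\le K$, contrary to Lemma 1. ∎

Take the first pair in (8), so that $E=1$. We next carry out the whole recursion (9) inside one minimization. This is possible because the constant in (6) does not depend on the data.

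For $1\le k\le K$ introduce variables $z_k,z_k'\in F^{\nu+1}$ and $U_k,U_k'\in F$. Put
$$T_1=\tfrac12,\qquad T_{k+1}=U_k-U_k',\qquad \Phi=\sum_{k=1}^K8^{-k}(U_k+U_k').$$
Let $g$ range over the affine functions
$$\ell(z_k;1,T_k)-U_k,\qquad \ell(z_k';1+T_k,T_k)-U_k'. \tag{10}$$
There are $Q=4K(\mu+\nu+1)$ of them, in $V=2K(\nu+2)$ variables. Put $\rho=\max(0,\max_g g)$.

Call a point *exact* if $\rho=0$ and $U_k=u_k$, $U_k'=u_k'$ for all $k$. Exact points exist: take for $z_k,z_k'$ minimizers in the definition of $G$. At any exact point, let $k$ be the first index with $U_k=0$ and write $z_k=(x_0,x)$. By Lemma 2, $x_0=t_k>0$ and $x/x_0$ solves (4).

**Lemma 3.** *The minimizers of $\Phi+\rho$ are precisely the exact points.*

*Proof.* At an arbitrary point put $e_0=0$ and $e_k=|U_k-u_k|+|U_k'-u_k'|$. Then $|T_k-t_k|\le e_{k-1}$. By (6),
$$U_k+\rho\ge G(1,T_k)\ge u_k-e_{k-1},$$
and likewise $U_k'+\rho\ge u_k'-e_{k-1}$. If $\eta\ge0$ and $\delta\ge-\eta$, then $\delta\ge|\delta|-2\eta$. So
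$$(U_k-u_k)+(U_k'-u_k')\ge e_k-4e_{k-1}-4\rho.$$
Multiply by $8^{-k}$ and sum. With $\Phi^*=\sum8^{-k}(u_k+u_k')$ we obtain
$$\Phi+\rho\ge\Phi^*+\tfrac12\sum_k8^{-k}e_k+\tfrac37\rho.$$
Thus $\Phi+\rho$ equals $\Phi^*$ at exact points and is larger elsewhere. ∎

At an exact point every block $z_k$ or $z_k'$ satisfies $|x_0-t|\le u$ and $-u\le x_j\le s+u$, where $0\le u\le t\le1/2$ and $1\le s\le3/2$. Consequently all coordinates lie in $[-2,2]$, and $\Phi\ge0$. Also $-3\le g\le0$ for every $g$. For the functions containing data, this holds because they come in opposite pairs in (5).

As in Vaserstein (2006a), adding a constant now turns a maximum into a norm. Consider
$$\max\Big(|3+\Phi|,\ \max_g|3+\Phi+g|\Big)\to\min. \tag{11}$$
The objective is at least $3+\Phi+\rho$, with equality at exact points. So its minimizers are the exact points. The same is true of
$$\sum_g|g|+\Big|3Q+2\Phi+\sum_gg\Big|\to\min, \tag{12}$$
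whose objective is at least $3Q+2(\Phi+\rho)$, again with equality at exact points. Note that the data cancel in $\sum g$.

To obtain a game $P$, index the columns by the $2V$ points which have one coordinate $\pm2V$ and all others zero. Their convex hull contains all exact points. Index the rows by the functions $(1+\Phi)/(2V)$ and $(1+\Phi+g)/(2V)$, and let each payoff be the value of the function at the point. By Lemma 3, a column strategy is optimal if and only if the corresponding convex combination is exact. The value of this game is positive.

To make the game symmetric, as in Gale, Kuhn and Tucker (1950), form the matrix (2) for the program $\sum x_j\to\max$, $Px\le1$, $x\ge0$. Let $(y,x,t)$ be an optimal strategy. If $t=0$, then $Px\le0$. This forces $x=0$, because the value of $P$ is positive, and then $\sum y_i\le0$, which is impossible. So $t>0$ and $x/t$ solves this program. Hence $x/\sum x_j$ is optimal in $P$.

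We have proved the following.

**Theorem 1.** *For all $m,n\ge1$ there are a Chebyshev approximation problem, an $l^1$ approximation problem and a symmetric matrix game, each of size $O(mn(m+n)\log(m+n))$, with these properties.*

*(a) Each coefficient of the approximation problems is a rational constant or, up to sign, an entry of $A,b,c$. Each payoff is a rational constant, possibly plus or minus one such entry. The constants, signs and positions depend only on $m$ and $n$.*

*(b) For all data in any ordered field, every minimizer and every optimal strategy solves (1) after a fixed linear map, $O(mn\log(m+n))$ zero tests, and divisions.*

*The same holds for consistent systems (4), with size $O((\mu+\nu)d\log d)$ and $O(d\log d)$ zero tests.*

Dantzig's game is much smaller than ours, so we ask whether the growth is necessary. For this question let $F=\mathbb R$ and $m=n$.

A *continuous reduction* consists of a game of fixed dimensions whose payoffs are arbitrary continuous functions of $(A,b,c)$, together with a finite set $\mathcal L$ of real matrices. The requirement is as follows. Suppose that (1) has an optimal solution, and let $w\in\mathbb R^V$ be any pair of optimal strategies, written as one column. Then $Lw=\lambda x$ for some $L\in\mathcal L$, some $\lambda\ne0$ and some optimal solution $x$. Nothing is assumed about the number of matrices or about how $L$ and $\lambda$ are found.

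A continuous reduction to an $l^\infty$ or $l^1$ problem is defined in the same way, with $w\in\mathbb R^V$ consisting of a minimizer and one more entry equal to 1. The reductions of Theorem 1 are continuous. Dantzig's would be too, but for the gap.

Fix a continuous reduction. Let $r=\lfloor(n-4)/11\rfloor$ and assume $r\ge60$. Let $F_0$ be the countable field generated by the entries of the matrices in $\mathcal L$. Choose vectors $u,v\in(0,1)^r$ and numbers $\beta_{pq}\in(0,1)$, $1\le p,q\le r$, so that these $2r+r^2$ numbers are algebraically independent over $F_0$.

Number the pairs $(p,q)$ lexicographically by $j=1,\dots,r^2$, and put $\omega_j=(u,\beta_jv)$. Say that an $r\times r$ matrix $\varepsilon$ has *level* $j$ if its first $j$ entries are positive and the others are zero.

Consider the program with zero objective, nonnegative variables $y,\xi,\pi,\kappa,X,Y\in\mathbb R^r$ and $s\in\mathbb R$, and the following constraints for all $p,q$:
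$$\begin{gathered}
\xi_p\le\varepsilon_{p1}y_p,\qquad \varepsilon_{p+1,1}\xi_p\le0,\qquad \pi_p\le\xi_p,\qquad \sum_p\pi_p=1,\\
\kappa_q\le\sum_p\varepsilon_{pq}\xi_p,\qquad \sum_q\varepsilon_{p,q+1}\kappa_q\le\varepsilon_{p+1,1}y_{p+1},\qquad \sum_q\kappa_q=1,\\
\Big|s-\sum_p\beta_{pq}\pi_p\Big|\le1-\kappa_q,\qquad X=u,\qquad Y=sv.
\end{gathered} \tag{13}$$
Terms with an index $r+1$ are zero. These are $11r+4$ inequalities in $6r+1$ variables, and we pad them with zeros to size $n\times n$.

Let $\varepsilon$ have level $j=(p^*,q^*)$. The first line forces $\xi_p=0$ for $p\ne p^*$, so $\pi$ is the $p^*$-th unit vector. In the second line, the first inequality forces $\kappa_q=0$ for $q>q^*$. The next one, at $p=p^*$, forces $\kappa_q=0$ for $q<q^*$. So $\kappa$ is the $q^*$-th unit vector, and $s=\beta_j$. Conversely, these values satisfy (13) if we take $\xi_{p^*}$ large and then $y$ large. Thus the program is feasible, and all its solutions have $(X,Y)=\omega_j$.

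From now on keep only those $2r$ rows of each $L\in\mathcal L$ which correspond to $(X,Y)$. For an interval $J$ of levels and matrices $L_i\in\mathcal L$, $i\in J$, define the subspaces
$$Z_j=\{w\in\mathbb R^V:\ L_iw\in\mathbb R\omega_i\ \text{ for all } i\in J \text{ with } i\ge j\},\qquad j\in J.$$
Call the sequence $(L_i)$ *triangular* if $L_jZ_j\ne0$ for every $j\in J$.

**Lemma 4.** *The levels can be partitioned into at most $V$ intervals, each carrying a triangular sequence. One interval suffices for a game, and also for an approximation problem whose coefficient matrix always has independent columns.*

*Proof.* For a game, let $W(\varepsilon)$ be the set of pairs of optimal strategies for (13), and put $R(\varepsilon)=V-1$. For a problem $\|Bx-h\|\to\min$, let $R(\varepsilon)\le V-1$ be the rank of $B$, and let $W(\varepsilon)$ consist of the columns $(x,1)$ with $x$ a minimizer in the row space of $B$. In both cases $W(\varepsilon)$ is nonempty.

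Suppose that $\varepsilon^{(i)}\to\varepsilon$ and $R(\varepsilon^{(i)})=R(\varepsilon)$. Then any sequence $w_i\in W(\varepsilon^{(i)})$ has a limit point in $W(\varepsilon)$. For games this follows from compactness and continuity. For approximation problems it follows from $\|Bx\|\le2\|h\|$ and $x=B^+Bx$, since the pseudoinverse $B^+$ is continuous on matrices of fixed rank.

We prove the following claim by downward induction on $j$. For each $\varepsilon$ of level $j$, the set $\{j,\dots,r^2\}$ splits into at most $V-R(\varepsilon)$ intervals with triangular sequences, and the space $Z_j$ of the first interval meets $W(\varepsilon)$.

For any $w\in W(\varepsilon)$ the reduction supplies a matrix $L_j$ such that $L_jw$ is a nonzero multiple of $\omega_j$. This settles the case $j=r^2$.

For smaller $j$, make the next entry of $\varepsilon$ positive and let it tend to zero. Apply the induction hypothesis, and pass to a subsequence on which $R$, the partition and all the matrices are constant.

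- If this value of $R$ equals $R(\varepsilon)$, the points supplied by the hypothesis have a limit point $w\in W(\varepsilon)\cap Z_{j+1}$. Choose $L_j$ for this $w$ and add $j$ to the first interval.
- Otherwise $R(\varepsilon)$ is smaller. Take any $w\in W(\varepsilon)$ with its $L_j$, and start a new interval $\{j\}$.

In both cases $w\in Z_j$ and $L_jw\ne0$, and the number of intervals is as claimed. The case $j=1$ gives the lemma. ∎

We also need a weak form of the theorem of Macaulay (1927) on sets of monomials.

**Lemma 5.** *Let $\Gamma$ be a set of at most $r^2$ integer vectors, and let $e_1,\dots,e_r$ be distinct standard basis vectors, where $r\ge60$. Then $\Delta=\Gamma+\{e_1,\dots,e_r\}$ has at least $r|\Gamma|/6$ elements.*

*Proof.* Form the bipartite graph with left side $\Gamma$, right side $\Delta$, and an edge labelled $i$ from each $\gamma$ to $\gamma+e_i$. The labels at any vertex are distinct. Repeatedly delete a left vertex of degree at most $r/2$ or a right vertex of degree at most 3. If nothing remains, then $r|\Gamma|\le r|\Gamma|/2+3|\Delta|$, as required.

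Otherwise, walk six steps in the remaining graph from a fixed left vertex, along labels $i_1,j_1,i_2,j_2,i_3,j_3$. At a right vertex take the least label different from the earlier $i$'s. At a left vertex take any label different from the earlier $j$'s, which leaves at least $r/2-2$ choices. No $i$ equals a $j$, so the endpoint determines $i_1,i_2,i_3$ up to order. Hence $|\Gamma|\ge(r/2-2)^3/6>r^2$, a contradiction. ∎

**Lemma 6.** *If $J$ carries a triangular sequence, then $V\ge r|J|/12$.*

*Proof.* Assign each $i\in J$ to the least $j\in J$ with $L_iZ_j\ne0$, so that $j\le i$. Let $I_j$ be the set of indices assigned to $j$.

The space $Z_j$ is defined over the infinite field $F_1=F_0(u,v,\beta)$. So it contains a vector $w_j$ over $F_1$ with $L_iw_j\ne0$ for all $i\in I_j$. Then
$$L_iw_j=\lambda_i(u,\beta_iv),\quad 0\ne\lambda_i\in F_1\quad(i\in I_j),\qquad\quad L_iw_j=0\quad(i\in I_k,\ k>j). \tag{14}$$

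Regard $F_1$ as a field of rational functions, and order the monomials lexicographically. For $f\ne0$, let $\deg f$ be the leading exponent vector of the numerator minus that of the denominator. This map is additive on products, and elements with different degrees are linearly independent over $F_0$.

Put $\Gamma=\{\deg\lambda_i\}$ and $\Gamma'=\{\deg(\lambda_i\beta_i)\}$, where $i$ ranges over $I_j$. The span of $\Gamma\cup\Gamma'$ contains the $|I_j|$ independent vectors $\deg\beta_i$. So one of the two sets has at least $|I_j|/2$ elements, and each has at most $r^2$. Apply Lemma 5 to the larger set, using the degrees of the entries of $u$ for $\Gamma$, or of $v$ for $\Gamma'$. It follows that the entries of the vectors $L_iw_j$, $i\in I_j$, have at least $r|I_j|/12$ different degrees.

For each $j$ we can therefore choose at least $r|I_j|/12$ rows of the matrices $L_i$, $i\in I_j$, whose values at $w_j$ are independent over $F_0$. All the chosen rows together are independent in $F_0^V$. Indeed, given a nontrivial relation, take the least $j$ that occurs in it and evaluate at $w_j$. By (14) the later rows vanish, leaving a relation among independent values. Summing over $j$ proves the lemma. ∎

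Lemmas 4 and 6 bound $V$ from below. For a matching construction, apply (9) with the second pair in (8) to the system (4) obtained from (1).

For $1\le s\le3/2$ and $0\le t\le1/2$, the minimum defining $G$ is attained in $[-2,2]^{\nu+1}$. So $t_k$ and $u_k$ are continuous functions of the data, and we may use them as coefficients. Take only the variables $z_1,\dots,z_K$, the functions $g=\ell(z_k;1,t_k)-u_k$, and $\Phi=0$. The minimizers of $\rho$ are the points where every $z_k$ attains $G(1,t_k)$. By Lemma 2, one of these blocks gives a solution.

The same bounds on the coordinates and on $g$ hold at these points. So (11), (12) and the games work as before. The approximation problems have independent columns, and the size is now $O((\mu+\nu)d)=O(n^3)$. This gives our second result.

**Theorem 2.** *The least size of a continuous reduction of $n\times n$ linear programs to a matrix game is $\Theta(n^3)$. More precisely, $V\ge r^3/12$ whenever $r=\lfloor(n-4)/11\rfloor\ge60$. The same holds for $l^\infty$ and $l^1$ problems with independent columns. For arbitrary $l^\infty$ and $l^1$ problems, $V\ge(r^3/12)^{1/2}$. In particular, no continuous reduction has linear size.*

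We return to an arbitrary ordered field and show that Theorem 1 reaches beyond linear programs.

A *sign-test algorithm* is a list of calculations. Each calculation is a sequence of terms starting with 1. Every later term is either the sum or difference of two earlier terms, or an earlier term multiplied by an input or by the outcome of an earlier test. The first several calculations are *tests*. The outcome $\sigma_j$ of test $j$ is 1 if its last term $f_j$ is positive, and 0 otherwise. The last terms of the remaining calculations are the *outputs*. The *length* $S\ge2$ is the total number of terms.

Boolean gates are tests, since $2-\sigma-\sigma'>0$ computes NAND. Determinants have calculations of polynomial length (Mahajan and Vinay, 1997). So polynomial length covers every polynomial-time algorithm that learns about its inputs by adaptively testing signs of determinants whose entries are inputs or $0,\pm1$.

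We turn such an algorithm into a consistent linear system. For each test $j$ introduce variables $p_j,q_j,\lambda_j\ge0$. A *copy* of a calculation has one variable for each term. Sums, differences and products by inputs become linear equations. A step $h'=\sigma_ih$ becomes
$$|h'|\le p_i,\qquad |h-h'|\le q_i. \tag{15}$$
For each output take one copy with first term 1. For test $j$ take two copies, with first terms $\lambda_j$ and $q_j$ and last terms $H_j$ and $H_j'$. Require
$$p_j\le H_j,\qquad H_j'\le0. \tag{16}$$

We claim that in every solution $p_j=0$ when $\sigma_j=0$, and $q_j=0$ when $\sigma_j=1$. If this holds for the tests before $j$, then (15) forces $h'=\sigma_ih$ for $i<j$. Hence $H_j=f_j\lambda_j$ and $H_j'=f_jq_j$, and (16) gives the claim for $j$. It follows that every solution has the correct outputs.

To see that a solution exists, fill in the output copies with their true values. Then treat the tests from last to first. At test $j$, let $\Lambda$ bound the absolute values of all terms filled in so far. If $\sigma_j=1$, put $q_j=0$, $p_j=\Lambda$ and $\lambda_j=\Lambda/f_j$. If $\sigma_j=0$, put $p_j=\lambda_j=0$ and $q_j=\Lambda$. Fill in the two copies using the true outcomes. Then (15) and (16) hold.

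In the form (4), this system has $O(S)$ equations, unknowns and nonzero coefficients. Theorem 1 now yields a counterpart, for inputs from $F$, of the P-hardness of linear programming (Dobkin, Lipton and Reiss, 1979).

**Theorem 3.** *Every sign-test algorithm of length $S$ can be replaced by one Chebyshev problem, one $l^1$ problem, or one symmetric game, of size $O(S^2\log S)$. The inputs enter as in Theorem 1(a), at positions fixed by the algorithm. The outputs are read from any minimizer or optimal strategy as in Theorem 1(b), with $O(S\log S)$ zero tests that can be made simultaneously.*

**Remark.** For rational data, Adler and von Stengel (2026) require the construction of the game and the recovery of the solution to be fast in parallel. Theorem 1 meets the arithmetic form of this requirement for real data. A reduction that first computes a bound on a solution cannot meet it, by an argument in the style of Mulmuley (1999).

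Take one input $\theta$, the tests $2^j\theta-\sum_{i<j}2^{j-i}\sigma_i-1>0$ for $j\le k$, and the output $\sigma_k$. The system above has size $O(k^2)$, and its output jumps at each of the $2^k-1$ points $i/2^k$ in $(0,1)$. Any valid bound on a solution is unbounded near each of these points. Otherwise a limit of solutions would be a solution with the wrong output.

Now let a circuit with $Z$ gates and depth $D$ compute such a bound, using real constants, binary $+,-,\times,\div$ (never dividing by zero), and the sign function. Each gate is a piecewise rational function of $\theta$, of degree at most $2^i$ at depth $i$. Each layer multiplies the number of common intervals by at most $2^DZ$, and the output is continuous inside each interval. Hence $(2^DZ)^D\ge2^k$. For $Z$ polynomial in $k$, this forces $D=\Omega(\sqrt k)$.

**Remark.** Two questions remain open. One is whether the logarithm in Theorem 1 can be removed while keeping property (a). The other is the least size of a continuous reduction to approximation problems whose columns may become dependent.
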